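# THE QUERY COMPLEXITY OF SYMMETRIC DUAL PROGRAMS WITH SPARSE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Cottle [6] gave the duality of convex quadratic programming a symmetric form. He proved that a solvable pair has a joint solution, and he merged the pair into one self-dual program. The column and row generation methods of the same years, due to Dantzig and Wolfe [9] and Kelley [15], rest on the expectation that a large program with a sparse optimum can be solved without writing down most of its matrix.

The present paper asks how much of the matrix an exact method must see, and determines the worst-case answer up to a squared logarithm. The number of rows and columns required is roughly the square of the size of the joint solution, in a sense of "size" defined below. The positive half of this result comes from one feature of Cottle's self-dual program: its objective function does not contain the constraint matrix.

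The programs are the following.

PRIMAL PROBLEM

$$\text{Minimize } \tfrac12 x'Cx+\tfrac12 y'C^*y+p'x\quad\text{subject to } Ax+C^*y\ge -b,\quad x\ge0. \tag{1}$$

DUAL PROBLEM

$$\text{Maximize } -\tfrac12 u'Cu-\tfrac12 v'C^*v-b'v\quad\text{subject to } Cu-A'v\ge -p,\quad v\ge0. \tag{2}$$

COMBINED PROBLEM

$$\text{Minimize } H(z)=z'\bar Cz+q'z\quad\text{subject to } w(z)=(\bar C+\bar A)z+q\ge0,\quad z\ge0, \tag{3}$$

where

$$\bar A=\begin{pmatrix}0&A\\-A'&0\end{pmatrix},\quad \bar C=\begin{pmatrix}C^*&0\\0&C\end{pmatrix},\quad q=\begin{pmatrix}b\\p\end{pmatrix},\quad z=\begin{pmatrix}y\\x\end{pmatrix}.$$

### Notation and Terminology

All data are real, and a prime means transposition. The matrix $A$ is $m\times n$, and $C$, $C^*$ are symmetric and positive semi-definite. By the symmetry of the pair, take $m\le n$. Assume $n\ge2$ and put $N=m+n$. The vector of ones is $\mathbf 1$, and $\operatorname{supp}z=\{j:z_j\ne0\}$.

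Since $\bar A$ is skew-symmetric, $H(z)=z'w(z)$. A *solution* is a feasible point of (3) with $H(z)=0$. By Theorems 1 and 4 of [6], the solutions are exactly the joint solutions of (1) and (2), and one exists whenever either program is solvable.

The data $C$, $C^*$, $b$, $p$ are given, while $A$ is hidden. A *line* is a row or a column of $A$. A *method* reads lines or single entries adaptively and may toss coins. Only reading is charged; computation on the numbers read is exact and free.

An index $j$ is *flat* if some vector in the null space of $\bar C$ has a nonzero $j$-th component. For $z\ge0$, the set of *essential* indices is

$$E(z)=\{j:z_j>0\}\cup\{j:w_j(z)<0\}\cup\{j\text{ flat}:w_j(z)=0\}.$$

The *size* $\kappa$ of a solvable pair is the least value of $|E(z)|$ over its solutions. For linear programs, $\kappa$ is the number of primal and dual variables that are positive in some optimal solution. For positive definite $C$ and $C^*$, it is the number of positive components of the joint solution.

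The results are these.

(i) Some $\kappa$ lines determine the entire set of solutions.

(ii) A randomized method, which never errs and is not told $\kappa$, finds that set. On solvable pairs with $\kappa\le k$, where $k\ge1$, it reads on the average $O(\min\{m,\,k^2\log^2n\})$ lines, and at most $n$ times that many entries.

(iii) If $m$ and $k$ exceed absolute constants, every method that solves (1) with probability $2/3$ must read $\Omega(n\min\{m,k^2\})$ entries on the average for some pair with $\kappa\le k$. It must therefore read $\Omega(\min\{m,k^2\})$ lines. This holds for nondegenerate linear programs, and also when $C$ and $C^*$ are identity matrices.

No condition number, bit length, or accuracy parameter enters these bounds. For square programs, a vanishing fraction of the matrix suffices if $k=o(\sqrt n/\log n)$, and a constant fraction can be necessary if $k\ge\sqrt n$. The method in (ii) enumerates supports, so it is not a polynomial-time algorithm.

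The closest earlier work is that of Maiti, Boczar, Jamieson, and Ratliff [17] on $n\times n$ matrix games whose optimal strategies use $k$ rows and columns. They also search among candidate supports. They obtain a lower bound of order $nk$ entries and an upper bound of $nk^5$ up to logarithmic factors ($nk^4$ in their first version, for a unique equilibrium). Corollary 3 below shows that the correct exponent is 2. Strict saddle points had been treated in [3, 7].

The methods of [5, 12, 14] compute approximate solutions at a cost that grows with the accuracy. Clarkson's exact method [4] and its recent developments [18] are governed by the dimension, or by the sizes of bases of all subproblems. Those can be large even when the final solution is sparse.

Several devices below are borrowed. The upper bound combines Clarkson's reweighting, multiplicative weights [16], the sampling argument for ε-nets [13], and incremental rounding as in online set cover [2]. The lower bound takes the pattern of the pointer functions and cheat sheets of [1, 11] and realizes it in a linear program by a real form of secret sharing [19].

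## II. Sufficiency

In this section $\bar A$ may be any hidden skew-symmetric matrix of order $N\ge2$, and $\bar C$ any given symmetric positive semi-definite matrix. Reading line $j$ reveals row $j$ of $\bar A$, and hence column $j$. Reading a set $R$ of lines therefore gives two kinds of information:

- the values $w_j(z)$ for $j\in R$ and every $z$;
- the whole vector $w(z)$ for every $z$ supported in $R$.

**LEMMA 1:** *Let $z,\zeta\ge0$, $H(z)\le0$, and $H(\zeta)\le0$. Suppose $w_j(z)\ge0$ on $\operatorname{supp}\zeta$ and $w_j(\zeta)\ge0$ on $\operatorname{supp}z$. Then $\operatorname{supp}\zeta\subset E(z)$.*

PROOF: Expanding $(z-\zeta)'(w(z)-w(\zeta))$ gives

$$\zeta'w(z)+z'w(\zeta)+(z-\zeta)'\bar C(z-\zeta)=H(z)+H(\zeta)\le0. \tag{4}$$

The three terms on the left are nonnegative, so all vanish. In particular $\bar C(z-\zeta)=0$.

Let $\zeta_j>0$. Then $w_j(z)=0$. If $j$ is flat, this puts $j$ in $E(z)$. If $j$ is not flat, then $z_j=\zeta_j>0$, and again $j\in E(z)$.

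**COROLLARY 1:** *If $z$ is a solution, every solution is supported in $E(z)$. The lines in $E(z)$ therefore determine the set of solutions.*

This proves (i). It also justifies the descriptions of $\kappa$ in Section I. A solvable linear program has a solution with $z+w(z)>0$, by Goldman and Tucker [10], and for that solution $E(z)=\operatorname{supp}z$. When $\bar C$ is positive definite, no index is flat.

Now fix an integer $k\ge1$ and a set $R$ of lines already read. Call $z\ge0$ *plausible* if

$$|\operatorname{supp}z|\le k,\qquad H(z)\le0,\qquad w_j(z)\ge0\ \ (j\in R),\qquad |E(z)\cap R|\le k. \tag{5}$$

Because $H$ does not involve $\bar A$, these conditions can be checked without further reading.

Call a set $S$ *live* if it is the support of a plausible vector and $S\not\subset R$. As $R$ grows, the family of live sets can only shrink. For each live $S$, choose a plausible vector $z_S$ with support $S$, and put

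$$V(S)=E(z_S)\setminus R.$$

This set can be computed by reading the lines in $S$.

**LEMMA 2:** *If $S$ and $T$ are live, possibly equal, then $T$ meets $V(S)$ or $S$ meets $V(T)$.*

PROOF: Suppose neither holds. Each $j\in T$ then lies in $R$ or outside $E(z_S)$, and in both cases $w_j(z_S)\ge0$. Likewise $w_j(z_T)\ge0$ for $j\in S$. Lemma 1 gives $T\subset E(z_S)$. Since $T\not\subset R$, the set $T$ meets $V(S)$, a contradiction.

Put $L=\lceil\log_2N\rceil$.

**LEMMA 3:** *As $z$ ranges over the nonnegative vectors with $1\le|\operatorname{supp}z|\le k$, at most $2^{4kL}$ different sets $E(z)$ occur.*

PROOF: There are at most $N^k$ supports. For a fixed support, $E(z)$ is determined by the signs of $N$ affine functions of at most $k$ variables.

Let $f(N,d)$ be the largest number of sign vectors of $N$ affine functions in dimension at most $d$. The last function can split a sign class of the others only if it is nonconstant and its zero hyperplane meets the class. It then produces at most three parts. Hence

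$$f(N,d)\le f(N-1,d)+2f(N-1,d-1),\qquad f(0,d)=f(N,0)=1.$$

By induction $f(N,d)\le(2N+1)^d$. Finally, $N^k(2N+1)^k\le2^{4kL}$.

**PROCEDURE $P_k$.** Start with $R$ empty and a counter $r_j=0$ for each index. Give a set $S$ the weight

$$\omega(S)=2^{-\sum_{j\in S}r_j}.$$

At the start, and after every round, test whether some solution $z$ has $\operatorname{supp}z\subset R$ and $|E(z)|\le k$. The test requires no reading. If there is such a solution, report it and stop. A round consists of three steps.

(a) Draw a live set $S$ with probability proportional to $\omega(S)$. If there is none, give up.

(b) Read the lines in $S$ and compute $V=V(S)$. These lines are not thereby placed in $R$.

(c) For each $j\in V$, increase $r_j$ by one and toss a fresh coin with success probability $2^{r_j-L}$. On success, read line $j$ and place it in $R$.

Give up if the test fails after $8kL$ rounds, or if $R$ is about to exceed $192k^2L^2$ members.

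An index whose counter reaches $L$ enters $R$ with certainty and never again belongs to $V$. Thus $r_j\le L$ throughout.

**THEOREM 1:** *Procedure $P_k$ reads at most $200k^2L^2$ lines. If some solution $z_o$ has $|E(z_o)|\le k$, the procedure gives up with probability at most $2N^{-k}$.*

PROOF: Step (b) accounts for at most $8k^2L$ lines and step (c) for at most $192k^2L^2$. For the second assertion, let the procedure run without the limit on $|R|$. It will be shown that it is likely to finish in time, and unlikely to pass that limit.

*The number of rounds.* Let $W_t$ be the total weight of the live sets after $t$ rounds, with $W_t=0$ if the test has succeeded by then. Clearly $W_0\le N^k\le2^{kL}$.

The vector $z_o$ is always plausible. Until the test succeeds, its support is not contained in $R$ and is therefore live. So until then

$$W_t\ge\omega(\operatorname{supp}z_o)\ge2^{-kL}. \tag{6}$$

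By Lemma 2, the sum of $\omega(S)\omega(T)$ over the ordered live pairs in which $T$ meets $V(S)$ is at least $W_t^2/2$. Hence the live sets that meet the next $V$ have expected total weight at least $W_t/2$. Step (c) at least halves each of their weights. Consequently $\mathbb E W_{t+1}\le\frac34\mathbb E W_t$.

By (6) and Markov's inequality, the probability that the test has not succeeded after $8kL$ rounds is at most

$$2^{2kL}(3/4)^{8kL}\le2^{-kL}. \tag{7}$$

*The number of lines.* Let $\pi_j$ be the sum of the success probabilities of all coins tossed so far for index $j$, and write $\pi(E)=\sum_{j\in E}\pi_j$. For a fixed set $E$, consider

$$Z_E=2^{-|E\cap R|}\,e^{\pi(E)/2}.$$

A coin of probability $\theta$ for an index in $E$ multiplies $Z_E$ by a factor with conditional mean $(1-\theta/2)e^{\theta/2}\le1$. Thus $Z_E$ is a nonnegative supermartingale starting at 1, however the coins are selected. By the maximal inequality, the probability that at some time both

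$$|E\cap R|\le k\quad\text{and}\quad\pi(E)\ge10kL \tag{8}$$

hold is at most $2^ke^{-5kL}$.

The sets counted in Lemma 3 depend on the program but not on the coins. The probability that (8) ever holds for one of them is therefore at most

$$2^{4kL}\,2^k e^{-5kL}\le(2/e)^{5kL}\le4^{-kL}. \tag{9}$$

Suppose this does not happen. The vector $z_S$ drawn in any round is plausible, so $\pi(V)\le\pi(E(z_S))<10kL$ before step (c). Since $\pi_j=(2^{r_j+1}-2)2^{-L}$, the next coin for $j$ has probability $\pi_j+2^{1-L}$. The coins of the round therefore have total probability at most $10kL+2\le12kL$. The total $\Pi$ of all coin probabilities in the run is then at most $96k^2L^2$.

Finally, $2^{|R|}e^{-\sum_j\pi_j}$ is also a supermartingale starting at 1, because $(1+\theta)e^{-\theta}\le1$. Hence

$$\Pr\{|R|>192k^2L^2,\ \Pi\le96k^2L^2\}\le(e/4)^{96k^2L^2}\le4^{-kL}. \tag{10}$$

The bounds (7), (9), and (10) add to at most $2^{1-kL}\le2N^{-k}$.

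**THEOREM 2:** *There is a randomized method which always determines the set of solutions. If that set is nonempty, the expected number of lines read is $O((\kappa+1)^2\log^2N)$.*

PROOF: Run $P_k$ afresh for $k=2,4,8,\dots$. When a solution $z$ is reported, read the lines in $E(z)$ and apply Corollary 1. If $k$ reaches $N$ first, read all lines instead.

Let $k_o$ be the first value in the sequence with $k_o\ge\kappa$. The stages up to $k_o$ cost $O(k_o^2L^2)$ lines. A later stage $k$ is reached only if $P_{k/2}$ gives up, which has probability at most $2N^{-k/2}$. Since $\sum_k k^22^{-k/2}$ converges, the later stages add $O(L^2)$ to the expectation.

**COROLLARY 2:** *For a solvable pair (1), (2) with $\kappa\le k$ and $k\ge1$, all joint solutions can be found from an expected $O(\min\{m,k^2\log^2n\})$ lines of $A$.*

PROOF: Use Theorem 2. If $m$ lines have been read without finishing, read the $m$ rows of $A$.

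REMARK (Nonlinear Terms): Add to each $w_j(z)$ a given nondecreasing function $\phi_j(z_j)$, and keep the definition $H(z)=z'w(z)$. Theorems 1 and 2 remain true. The left side of (4) gains a nonnegative term, and in Lemma 3 the functions $w_j$ with $j$ outside the support are still affine. Nothing else changes.

## III. Necessity

The hard programs have $h$ groups of $2h$ constraints each. Every group but one contains a defective constraint. The optimum uses the sound group in full, and the variables of that group encode the positions of all the defects. This makes the defect the only tight constraint in each other group, so the solution is sparse and nondegenerate. The encoding is arranged so that a small part of a group reveals almost nothing.

### The construction

Let $h\ge20$ be a multiple of 10, and let $\ell\ge1$ be an integer.

Choose an $h\times2h$ matrix $M$ with $M\mathbf 1=0$ and with every $h\times h$ minor nonzero. To obtain one, start from a Vandermonde matrix. No coordinate vanishes identically on its null space, so it has a null vector with no zero component. Rescale the columns by that vector.

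Let $M^+$ be a right inverse of $M$. The condition on minors shows that the null space of $M$ projects onto $\mathbb R^I$ for every set $I$ of at most $h$ coordinates.

There are variables $X_c$ for $1\le c\le h$, and variables $U_j$ for $j=(a,i)$ with $1\le a\le2h$ and $1\le i\le\ell$. Call $a$ the *label* of $j$. The pairs $(c,g)$ with $1\le g\le2h$ are the *cells* of *group* $c$. For every group draw, independently and uniformly:

- a permutation $\rho_c$ of $\{1,\dots,2h\}$;
- for each cell, an integer $i_{cg}\in\{1,\dots,\ell\}$, which defines the column $j(c,g)=(\rho_c(g),i_{cg})$;
- a mark $t_c\in\{1,\dots,2h\}$;
- a vector $\xi_c$ in the ball of radius $1/4$ about the origin in the null space of $M$.

Also draw the sound group $d$ uniformly and independently. Put $\tau_c=t_c$ for $c\ne d$ and $\tau_d=0$, and define

$$\sigma_c=\mathbf 1+\xi_c\quad(c\ne d),\qquad \sigma_d=\mathbf 1+\xi_d+\Lambda^{-1}M^+\tau. \tag{11}$$

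The constant $\Lambda$ is fixed in Lemma 5. It is taken at least so large that all components of all $\sigma_c$ lie in $[1/2,3/2]$. Note that $\Lambda M\sigma_d=\tau$.

For a constant $0<\eta<1/(9h^2)$, put

$$\alpha_{cg}=\frac{1-\eta(5h^2+g^2)}{\sigma_{c,\rho_c(g)}},$$

except that $\alpha_{cg}=0$ in the *defective* cells $(c,t_c)$, $c\ne d$. Define the linear forms $\theta_c(U)=\Lambda\sum_{a,i}M_{ca}U_{(a,i)}$. The program is

$$\text{Minimize }\ \frac1{6h}\sum_jU_j-\sum_cX_c \tag{12a}$$

$$\text{subject to }\ X_c\le1\quad\text{for every group}, \tag{12b}$$

$$X_c\le\eta\big(5h^2+g^2-2g\,\theta_c(U)\big)+\alpha_{cg}U_{j(c,g)}\quad\text{for every cell}, \tag{12c}$$

$$\text{and }\ X\ge0,\quad U\ge0. \tag{12d}$$

It has the form (1) with zero quadratic terms. The vectors $b$ and $p$ are not random. The matrix is a fixed one plus the terms $\alpha_{cg}$.

**LEMMA 4:** *Given $h$, $\ell$, and $\Lambda$, there is an $\eta>0$ such that every program (12) has a unique joint solution. This solution satisfies $z+w(z)>0$ and has $6h$ positive components. In it, $X_d=1$ and $X_c<5/9$ for $c\ne d$.*

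PROOF: Set $U_{j(d,g)}=\sigma_{d,\rho_d(g)}$ for every $g$, and set the other $U_j$ to zero. Each label is used once, so $\theta_c(U)=\tau_c$.

In group $d$, the right side of (12c) equals 1 in every cell. Take $X_d=1$. In a group $c\ne d$, the right side is at least

$$\eta\big(5h^2-t_c^2+(g-t_c)^2\big),$$

with equality at $g=t_c$. Take $X_c=\eta(5h^2-t_c^2)$, which lies in $(0,5/9)$.

This feasible point has $3h$ positive variables. Exactly $3h$ of the constraints (12b), (12c) are tight: the bound $X_d\le1$, the $2h$ cells of group $d$, and the $h-1$ defective cells.

Keep this choice of rows and columns and put $\eta=0$. The tight equations become

$$X_d=1,\qquad X_d=U_{j(d,g)}/\sigma_{d,\rho_d(g)},\qquad X_c=0\quad(c\ne d),$$

a nonsingular system. Its multipliers are 1 for each defective cell, $\sigma_{d,\rho_d(g)}/(6h)$ for the cell $(d,g)$, and

$$1-\sum_a\frac{\sigma_{d,a}}{6h}\ge\frac12$$

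for the bound. Every nonbasic variable has reduced cost $1/(6h)$.

The random data range over a compact set. Hence, for one sufficiently small $\eta>0$, the basis remains nonsingular and these multipliers and reduced costs remain positive for all the data. The point is then optimal. Complementary slackness and the nonsingularity of the basis make both the primal and the dual solution unique.

**LEMMA 5:** *If $\Lambda$ is sufficiently large in terms of $h$, a method that reads at most $Q=h^3\ell/800$ entries of the matrix of (12) names $d$ with probability less than $1/3$.*

PROOF: By fixing its coins, assume that the method is deterministic. Assume also that it repeats no query. Only entries in a cell row and a $U$-column carry information.

Strengthen the answers as follows. A query at cell $(c,g)$ and column $j$ is a *miss* if $j\ne j(c,g)$. Otherwise it is a *hit*, and the method is told $\sigma_{c,\rho_c(g)}$ and whether the cell is defective. These answers determine the entries. Extend the method arbitrarily to all sequences of answers, still with at most $Q$ queries.

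Consider first a *reference experiment*, in which every group has $\sigma_c=\mathbf 1+\xi_c$ and every cell $(c,t_c)$ is reported defective. The run in this experiment is independent of $d$.

*There are few hits.* Put $s=h^2/100$, and fix all $t_c$ and $\xi_c$. The answer to a query is now determined by whether it is a hit. Therefore the times of the first $s$ hits determine their positions. There are at most $(eQ/s)^s$ choices of these times.

The probability that $r\le2h$ specified positions in one group are all hits is at most

$$\frac{(2h-r)!}{(2h)!}\,\ell^{-r}\le\Big(\frac e{2h\ell}\Big)^r,$$

and it is zero for $r>2h$. The inequality holds because the $r$ largest factors of $(2h)!$ have geometric mean at least $2h/e$. The groups are independent, so the probability of $s$ or more hits is at most

$$\Big(\frac{e^2Q}{2h\ell s}\Big)^s=\Big(\frac{e^2}{16}\Big)^s\le2^{-s}\le\frac1{16}. \tag{13}$$

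*Most groups are not exposed.* Call group $c$ *exposed* if it receives more than $h/10$ hits, or if the cell $(c,t_c)$ is hit. When there are fewer than $s$ hits, at most a tenth of the groups receive more than $h/10$.

Fix everything except $t_c$. Until $(c,t_c)$ is hit, the run agrees with the run in which no cell of group $c$ is reported defective, and that run does not depend on $t_c$. So the marked cell is among the first $h/10$ hits of its group with probability at most $1/20$.

Let $\mathcal G$ be the event that group $d$ is not exposed and is not the group named. In the reference experiment, (13) and these observations give

$$\Pr(\mathcal G)\ge1-\frac1{16}-\frac1{10}-\frac1{20}-\frac1h\ge\frac{59}{80}. \tag{14}$$

*Return to the true experiment.* Fix $d$ and all the data except $\xi_d$. The true experiment differs from the reference experiment in two ways. First, the cell $(d,t_d)$ is not defective. This has no effect on $\mathcal G$, which requires that cell not to be hit. Second, $\sigma_d$ is translated by $\Lambda^{-1}M^+\tau$.

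Partition $\mathcal G$ according to the set $I$ of labels hit in group $d$, where $|I|\le h/10$. Membership in the part belonging to $I$ depends on $\sigma_d$ only through its coordinates in $I$. For nonempty $I$, these coordinates have a density on $\mathbb R^I$, since the null space of $M$ projects onto $\mathbb R^I$.

Translation is continuous in $L^1$, and there are finitely many $I$ and $\tau$. Thus $\Lambda$ can be chosen, independently of the method, so that the translation changes $\Pr(\mathcal G)$ by at most $1/20$. By (14), the true probability of $\mathcal G$ is at least $55/80>2/3$.

**THEOREM 3:** *There is an absolute constant $\gamma>0$ with the following property. Let $1200\le m\le n$ and $k\ge120$. Let $C$ and $C^*$ be both zero or both identity matrices. Then there are vectors $b$, $p$ and a distribution of $m\times n$ matrices $A$ such that:*

*(a) every resulting pair has a unique joint solution, which satisfies $z+w(z)>0$, and $\kappa\le k$;*

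*(b) every method that solves (1) with probability at least $2/3$ reads on the average at least $\gamma n\min\{m,k^2\}$ entries. If it reads by lines, it reads on the average at least $\gamma\min\{m,k^2\}$ lines.*

PROOF: Let $h$ be the largest multiple of 10 with $6h\le k$ and $3h^2\le m$, and let $\ell=\lfloor n/(3h)\rfloor$. Then

$$h\ge20,\qquad h\ge\tfrac19\min\{k,\sqrt m\},\qquad \ell\ge n/(6h).$$

Choose $\Lambda$ by Lemma 5 and then $\eta$ by Lemma 4. Program (12) has $2h^2+h\le m$ rows and $2h\ell+h\le n$ columns. Fill out the matrix with zero rows whose constraints are slack and zero columns of positive cost. Lemma 4 gives (a) in the linear case.

An optimal solution identifies $d$ as the index of the largest $X_c$. By Lemma 5, the probability that a method succeeds within $Q$ queries is below $1/3$. A method that succeeds with probability $2/3$ therefore exceeds $Q$ queries with probability at least $1/3$. Its mean number of queries is at least

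$$Q/3\ge h^2n/14400.$$

A line has at most $n$ entries, so (b) follows.

For the quadratic case, take $C=\delta I$ and $C^*=\delta I$. At $\delta=0$, the principal submatrix of $\bar C+\bar A$ on the support of the solution is nonsingular, because the basis is. Also $z+w(z)>0$. By compactness, one small $\delta>0$ preserves the support, this strict inequality, and the index of the largest $X_c$ for all the data. The solution is unique by (4). Lemma 5 applies as before. Dividing $A$, $b$, $p$, $C$, and $C^*$ by $\delta$ gives identity matrices and leaves the solutions unchanged.

**COROLLARY 3 (Matrix Games):** *Consider $n\times n$ zero-sum games in which at most $k$ pure strategies, counting both players, occur in optimal strategies. All optimal strategies can be found from an expected $O(n\min\{n,k^2\log^2n\})$ entries. For $n$ and $k$ above absolute constants, finding one with probability $2/3$ requires an expected $\Omega(n\min\{n,k^2\})$ entries in the worst case, even if the game is symmetric and its optimal strategy is unique.*

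PROOF: Write the game as its usual linear program. Express the value as a difference of two nonnegative variables and the normalization as two inequalities. Then $\kappa\le k+4$, and Corollary 2 applies.

For the lower bound, take a linear program from Theorem 3 with dimensions $\lfloor(n-1)/2\rfloor$ and $\lceil(n-1)/2\rceil$, and with size bound $\lfloor k/2\rfloor-1$. Form Dantzig's symmetric game [8], whose optimal strategies are the probability vectors $(z,t)$ satisfying

$$\begin{pmatrix}\bar A&q\\-q'&0\end{pmatrix}\begin{pmatrix}z\\t\end{pmatrix}\ge0.$$

If $t>0$, then $z/t$ is the unique solution $z_o$. If $t=0$, then $z_o+z$ would be a second solution. So the optimal strategy is unique and proportional to $(z_o,1)$. Each entry of the game involves at most one entry of $A$, and Theorem 3 gives the bound.

The last two remarks show that the conventions of Section I are needed.

REMARK (Degeneracy): The size $\kappa$ cannot be replaced by the number of positive components of one solution. Take the linear program with zero objective and constraints $\mathbf 1'x=1$, $Dx\ge0$, $x\ge0$. Let one random column of $D$ be zero, and let each other column have a single $-1$ in a random row. There is a joint solution with one positive component.

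If every column had a $-1$, a method reading a small constant fraction of $D$ would find few of them, and would seldom notice the removal of a random one. Hence a constant fraction of $D$ must be read. This is the known obstruction for non-strict saddle points (cf. [7]).

REMARK (Hidden Quadratic Terms): The matrix $C$ cannot be hidden as well. Let $e_i$ denote a unit vector. For a hidden pair $i\ne j$, put

$$D=I-(1+1/n)(e_ie_j'+e_je_i'),\qquad C=D+\mathbf 1\mathbf 1',\qquad p=-\mathbf 1,$$

and impose only $x\ge0$. The matrix $D$ has one negative eigenvalue, $-1/n$, and its other eigenvalues are positive. Also

$$\det C=(1+\mathbf 1'D^{-1}\mathbf 1)\det D=-(n+1)\det D>0.$$

So $C$ is positive definite. The solution is $x=(e_i+e_j)/(2-1/n)$, with positive slack at every other index. Thus $\kappa=2$, yet locating the pair takes $\Omega(n^2)$ entries of $C$. The saving in Theorem 2 is confined to the skew-symmetric part of the data, which is the part that cancels from $H$.
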